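# Dimension-free generalization from Tangent Sensitivity: the sharp rate at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tangent Sensitivity of a ReLU network is the mixed derivative of its output with respect to the input and the parameters. It has entered a generalization bound together with an optimization trajectory and a linearization error. We ask what it guarantees on its own when the input dimension $d$ is at least the logarithm of the sample size $N$. In this regime a Lipschitz bound gives no decay in $N$. Consider all biasless networks of depth $L\ge3$ and arbitrary width whose Tangent Sensitivity has Frobenius norm at most $C$ on the input ball. We prove that their Rademacher complexity, relative to their largest possible output, is of order
$$(\log N)^{-1/(2L-2)} .$$
The upper and lower bounds match up to universal constants, uniformly in the depth. For $L=2$ the order is $N^{-1/2}$. The main step shows that bounded Tangent Sensitivity makes confident predictions stable under Gaussian input noise whose variance does not depend on the dimension.

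## 1 Introduction and related work

Most generalization bounds that do not depend on the size of a network restrict the norms of its weight matrices [9, 11, 15, 16]. Other bounds use the Jacobians of the layers on the data, but weight norms still appear in them [10, 18].

Daróczy [2] proposed a different complexity measure, the Tangent Sensitivity, and observed that it tracks the generalization gap. Rácz, Petreczky, Csertán and Daróczy [13] used it in a PAC bound for networks reached by gradient descent near an initialization. Besides terms of order $N^{-1/2}$, their bound contains the size of the initial function and a Taylor error, and it gives no decay in $N$ for either. This leaves open how much is controlled by the sensitivity itself.

Derivatives with respect to the parameters are known to control derivatives with respect to the input [7]. In the same way, a sensitivity bound implies a Lipschitz bound. The complexity of Lipschitz classes [17], however, starts to decay only when $N$ is exponential in $d$. Datasets such as MNIST and CIFAR-10 lie in the opposite regime, $d\ge\log N$.

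The closest result for this regime is due to Magen and Shamir [8]. They study the functions $\psi(Wx)$, where $\psi$ is $1$-Lipschitz and $\|W\|_F\le1$. They show that the dimension-free sample complexity lies between $\exp(\Omega(\epsilon^{-2}))$ and $\exp(O(\epsilon^{-2}\log\frac1\epsilon))$. Their theorem does not cover our class, because from depth three on the Tangent Sensitivity does not bound the norm of the first layer. The exponent also turns out to be different.

We borrow three ideas. Our estimate for Gaussian convolutions is a variant of an argument of Goldfeld, Greenewald, Niles-Weed and Polyanskiy [3]. Voting over Gaussian perturbations comes from randomized smoothing [1]. Our lower bounds use neurons that fire on small disjoint regions, as do the examples of flat minima that generalize badly in [6, 19].

### 1.1 Our contribution

In short, Tangent Sensitivity gives a guarantee that is free of the width and the dimension, and whose exponent is set by the depth.

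- We prove a PAC bound that involves no weight norm, initialization, trajectory or linearization error (Theorem 4).
- We prove a matching lower bound for all $L\ge3$ and all $d\ge\log N$ (Theorem 5).
- We show that a prediction with relative margin $\epsilon$ survives Gaussian noise of standard deviation $(\Omega(\epsilon))^{L-1}$ in every coordinate (Corollary 6). The main tool is an inequality for a Gaussian ray crossing weighted half-spaces (Lemma 11).
- We show that the rate is $N^{-1/2}$ at depth two. At larger depth the decay disappears if the sensitivity is bounded only on a cone containing the data, or only in spectral norm (Proposition 7).

## 2 Problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_+=\max(s,0)$. Logarithms are natural. The letters $a$ and $A$ denote positive universal constants, and $\asymp$ means equality up to such constants.

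A sample consists of $N\ge3$ independent pairs $(x_i,y_i)$ from a distribution on $\mathbb R^d\times\{-1,1\}$. The true and empirical errors of $f$ are
$$\mathcal L(f)=\mathbf E\,\ell(f(x)-y),\qquad \mathcal L_{emp}(f)=\frac1N\sum_{i=1}^N\ell(f(x_i)-y_i).$$

As in the proof in [13], networks have no biases. A network of depth $L$ has parameters $\theta=(W_1,\dots,W_L)$, where $W_L$ is a row vector, and computes
$$f(\theta,x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+ .$$
The hidden widths are arbitrary. A neuron is *active* if its preactivation is strictly positive. Derivatives are taken with the activation pattern frozen, which is the convention $\mathrm{ReLU}'(0)=0$.

### 2.2 Tangent Sensitivity

**Definition 1** ([2, 13]). The Tangent (Sample) Sensitivity at $x$ is the matrix $S(\theta,x)=\frac{\partial^2f}{\partial x\,\partial\theta}(\theta,x)$. It has one row for each parameter and $d$ columns.

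Let $D_l(x)$ be the diagonal $0$–$1$ matrix that marks the active neurons of layer $l$. For $1\le l<L$ define
$$J_0=I_d,\quad J_l=D_lW_lJ_{l-1},\qquad b_L=1,\quad b_l=D_lW_{l+1}^Tb_{l+1}.$$
Then $\partial f/\partial W_l=b_l(J_{l-1}x)^T$. The row of $S$ that belongs to $(W_l)_{ij}$ is therefore $(b_l)_i$ times the $j$-th row of $J_{l-1}$, and
$$\|S(\theta,x)\|_F^2=\sum_{l=1}^L\beta_l(x),\qquad \beta_l=\|b_l\|^2\,\|J_{l-1}\|_F^2. \tag{1}$$
We have $S(\theta,sx)=S(\theta,x)$ for $s>0$. So a bound on a ball centered at the origin holds on all of $\mathbb R^d$.

## 3 PAC bound

We make two standard assumptions.

**Assumption 2.** The loss $\ell$ is $K_{\mathcal L}$-Lipschitz, and $|\ell|\le B$ on the arguments that occur.

**Assumption 3.** The inputs satisfy $\|x\|\le K_x$.

Our family of models is
$$\mathcal F_{L,d,C}=\Big\{f(\theta,\cdot)\ \Big|\ \text{depth } L,\ \sup_{\|x\|\le K_x}\|S(\theta,x)\|_F\le C\Big\}.$$
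Compared with [13], we constrain one parameter vector instead of a trajectory, but we do so on the whole input ball instead of the training set.

Let $\mathfrak R_N$ be the largest Rademacher complexity over samples of $N$ points in this ball (Appendix A). Put
$$r_N=K_x\,\frac{C}{\sqrt L}\left(\frac{C^2}{(d+\log N)\log N}\right)^{\frac1{2L-2}} .$$

**Theorem 4.** For all $L\ge3$, $d\ge1$, $N\ge3$ and $C>0$,
$$\mathfrak R_N(\mathcal F_{L,d,C})\le A\,r_N .$$
Consequently, under Assumptions 2 and 3, for every $\delta\in(0,1)$ the following holds with probability at least $1-\delta$:
$$\forall f\in\mathcal F_{L,d,C}:\quad \mathcal L(f)-\mathcal L_{emp}(f)\le 2AK_{\mathcal L}\,r_N+B\sqrt{\frac{2\log(2/\delta)}{N}} .$$

**Theorem 5.** If in addition $d\ge\log N$, then
$$\mathfrak R_N(\mathcal F_{L,d,C})\ge a\,r_N .$$
Moreover, for $\ell(s)=|s|$ there is a distribution such that, for every sample of size $N$, some $f\in\mathcal F_{L,d,C}$ has $\mathcal L(f)-\mathcal L_{emp}(f)\ge a\,r_N$.

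To interpret the rate, let
$$\kappa=\frac{C}{\sqrt{L-1}}\Big(\frac{C^2}{d}\Big)^{\frac1{2L-2}} .$$
Every member of the family is $\kappa$-Lipschitz (Lemma 10), and some member takes the value $\kappa K_x/2$ (Appendix C). Thus $\kappa K_x$ is the scale of the outputs. For $d\ge\log N$ the two theorems say that
$$\mathfrak R_N(\mathcal F_{L,d,C})\asymp\kappa K_x\,(\log N)^{-\frac1{2L-2}} .$$
In the same regime, the $\kappa$-Lipschitz functions vanishing at the origin have complexity $\asymp\kappa K_x$, with no decay.

In high dimension, relative accuracy $\epsilon$ is therefore reached at $\log N=(\Theta(1)/\epsilon)^{2L-2}$. For small $\epsilon$ this sample size is doubly exponential in the depth. If we fix $C$ and take the worst dimension, we get
$$\sup_d\mathfrak R_N(\mathcal F_{L,d,C})\asymp K_x\frac C{\sqrt L}\Big(\frac{C}{\log N}\Big)^{\frac1{L-1}}.$$

Tangent Sensitivity was originally motivated by infinitesimal Gaussian perturbations. Our proof shows that it also controls large ones.

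**Corollary 6.** Let $L\ge3$, $f\in\mathcal F_{L,d,C}$, $0<\epsilon\le1$ and $g\sim\mathcal N(0,I_d)$. If $|f(x)|>A\epsilon\kappa\|x\|$, then $f(x+\epsilon^{L-1}\|x\|g)$ has the same sign as $f(x)$ with probability at least $0.9$.

This perturbation has length about $\epsilon^{L-1}\sqrt d\,\|x\|$, which can be far larger than $\|x\|$.

The next statement shows the role of each hypothesis.

**Proposition 7.**

1. For depth two, $\mathfrak R_N(\mathcal F_{2,d,C})\asymp\kappa K_x/\sqrt N$.
2. Let $L\ge3$ and $d\ge1+\log N$. Suppose that $\|S\|_F\le C$ is required only on a circular cone of half-angle $45^\circ$. Then some sample inside this cone has Rademacher complexity at least $a\kappa K_x$.
3. Let $L\ge3$ and $d\ge\log N$. If the spectral norm of $S$ replaces the Frobenius norm, then $\mathfrak R_N\ge aK_xC^{L/(L-1)}/\sqrt L$.

We now outline the proof of Theorem 4. Normalize $\kappa=K_x=1$, and call the total squared norm of the active first-layer neurons the *active mass*. Formula (1) gives two facts:

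- Where the active mass is small, $f$ changes slowly in a Gaussian direction $g$.
- Where the active mass exceeds $M=\epsilon^{-(2L-4)}$, the gradient of $f$ has norm at most $\epsilon$.

Follow the ray $x+tg$ up to time $\sigma=\epsilon/\sqrt M$. Until the active mass becomes large, $f$ moves by $O(\epsilon)$. Afterwards, homogeneity and the second fact give $f(x+tg)\approx tf(g)$. So $f(x)$ can be recovered from the value $f(x+\sigma g)$ and the time at which the mass became large. After averaging over $g$, both have low complexity as functions of $x$.

The first fact is the delicate one. The neurons that become active are selected by $g$, and their total mass is unbounded.

Theorem 4 and Corollary 6 are proved in Appendix B. Theorem 5 and Proposition 7 are proved in Appendix C.

## 4 Discussion and future work

We have determined what a uniform bound on the Tangent Sensitivity guarantees in high dimension. It gives more than a Lipschitz bound, but from depth three on the rate is logarithmic, and each additional layer lowers its exponent. A polynomial, dimension-free rate must therefore use further information, such as the training algorithm or the data distribution.

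The results concern worst-case orders of magnitude. The constants in the proof are large, and we do not claim a numerically useful bound. We claim sharpness only for $d\ge\log N$. By Proposition 7, the average sensitivity on the data, which is the quantity measured in [13], cannot simply replace our supremum.

The proof uses homogeneity in an essential way. We do not know whether a dimension-free bound holds for networks with biases whose sensitivity is bounded on all of $\mathbb R^d$.

## Appendix A. Rademacher complexity

By homogeneity we take $K_x=1$ in all the appendices.

**Definition 8.** For a sample $X=(x_1,\dots,x_N)$ and independent uniform signs $\xi_i$, let
$$R_X(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\xi_if(x_i).$$
The supremum over all samples in the unit ball is $\mathfrak R_N(\mathcal F)$.

We use the following elementary rules (see [14, Chapter 26]).

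- $R_X$ is subadditive for sums of classes, and for unions of classes that are closed under negation.
- It does not change on passing to the closed convex hull.
- It changes by at most $\eta$ if every function is changed by at most $\eta$ on $X$.
- Composition with a $K$-Lipschitz function multiplies it by at most $K$.
- For linear functions of norm at most $1$, it is at most $1/\sqrt N$.
- If $X$ is cut into blocks, $R_X$ is at most the largest complexity of a block.

By [14, Theorem 26.5(1)] and the composition rule, with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies
$$\mathcal L(f)-\mathcal L_{emp}(f)\le2K_{\mathcal L}\mathfrak R_N(\mathcal F)+B\sqrt{2\log(2/\delta)/N}.$$
So the second claim of Theorem 4 follows from the first.

**Lemma 9.** Let $V\subseteq\mathbb R^d$ be a subspace, let $g$ be standard Gaussian in $V$, let $\sigma>0$, and put
$$Z=\Big(1+\frac1{d\sigma^2}\Big)^d .$$
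Let $\mathcal P$ consist of the functions $x\mapsto\mathbf E\,G(x+\sigma g)$ with measurable $G:V\to[-1,1]$. For any $n$ points $X$ in the unit ball of $V$,
$$R_X(\mathcal P)\le Z^{3/4}/\sqrt n .$$

*Proof.* Put $\alpha=1/(d\sigma^2)$. On $V$, let $p_i$ be the density of $\mathcal N(x_i,\sigma^2I)$ and $q$ that of $\mathcal N(0,(1+\alpha)\sigma^2I)$. Two applications of Cauchy–Schwarz give
$$R_X(\mathcal P)\le\frac1n\int\mathbf E\Big|\sum_i\xi_ip_i\Big|\le\frac1n\int\Big(\sum_ip_i^2\Big)^{1/2}\le\frac1n\Big(\sum_i\int\frac{p_i^2}{q}\Big)^{1/2}.$$
Completing the square,
$$\int\frac{p_i^2}q=\Big(\frac{1+\alpha}{\sqrt{1+2\alpha}}\Big)^{\dim V}\exp\frac{\|x_i\|^2}{\sigma^2(1+2\alpha)}\le(1+\alpha)^{d/2}e^{d\alpha/(1+\alpha)}\le Z^{3/2}.$$
The last step uses $\alpha/(1+\alpha)\le\log(1+\alpha)$. ∎

*Remark.* Lemma 9 also removes the logarithm from the upper bound of [8]. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $\|W\|_F\le1$. Take $G(z)$ to be $\psi(Wz)$ clipped to $[-1,1]$. On the unit ball, $|\mathbf E\,G(x+\sigma g)-\psi(Wx)|\le\sigma$. Since $Z\le e^{1/\sigma^2}$, the complexity of these functions is at most $\sigma+e^{3/(4\sigma^2)}/\sqrt N$. Hence $\exp(O(\epsilon^{-2}))$ samples suffice.

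## Appendix B. Proof of Theorem 4

We need two classical facts about the standard Gaussian measure $\gamma$.

- A $1$-Lipschitz function has variance at most $1$ (the Poincaré inequality, see [4]).
- If $0<\lambda<1$ and Borel sets satisfy $\lambda E_0+(1-\lambda)E_1\subseteq E$, then $\gamma(E)\ge\gamma(E_0)^\lambda\gamma(E_1)^{1-\lambda}$ (log-concavity, [12]).

### B.1 The active mass

Fix a network in $\mathcal F_{L,d,C}$ with $L\ge3$. Let $F=f/\kappa$, and let $v=J_1^Tb_1/\kappa$ be its gradient. Then $F(x)=\langle v(x),x\rangle$.

The inputs with a given activation pattern form a convex set. So along any line, for all but finitely many $t$,
$$\tfrac{d}{dt}F(x+te)=\langle v(x+te),e\rangle .$$

Let $w_j$ be the $j$-th row of $W_1$ multiplied by $C/(\kappa\sqrt d)$. The active mass and the total mass are
$$m(x)=\sum_{j:\langle w_j,x\rangle>0}\|w_j\|^2,\qquad T=\sum_j\|w_j\|^2 .$$

**Lemma 10.** For all $x,e\in\mathbb R^d$,
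$$\langle v(x),e\rangle^2\le\sum_{j:\langle w_j,x\rangle>0}\langle w_j,e\rangle^2, \tag{2}$$
$$m(x)\,\|v(x)\|^{2L-4}\le1. \tag{3}$$
In particular $\|v(x)\|\le1$, and $F$ is $1$-Lipschitz.

*Proof.* We have $v=\sum_j(\sqrt d\,(b_1)_j/C)\,w_j$, where the sum runs over the active neurons. The vector of coefficients has norm at most $1$, because $\beta_1=d\|b_1\|^2\le C^2$. Cauchy–Schwarz gives (2).

The recursions for $J_l$ and $b_l$ show that $J_l^Tb_l=\kappa v$ for every $1\le l<L$. Hence $\|b_l\|\|J_l\|_F\ge\kappa\|v\|$. By (1) and the AM–GM inequality,
$$\|J_1\|_F^2(\kappa\|v\|)^{2L-4}\le\|J_1\|_F^2\prod_{l=2}^{L-1}\|b_l\|^2\|J_l\|_F^2=\prod_{l=2}^L\beta_l\le\Big(\frac{C^2}{L-1}\Big)^{L-1}.$$
Since $m=C^2\|J_1\|_F^2/(\kappa^2d)$, this is (3). Finally, (2) gives $\|v\|^2\le m$, and so $\|v\|^{2L-2}\le1$. ∎

### B.2 A Gaussian ray among half-spaces

The next lemma bounds the right-hand side of (2) along a Gaussian ray. The bound depends neither on the number of half-spaces nor on their total weight. The reason is that a half-space reached only by a large Gaussian coordinate is typically entered just before the ray is stopped.

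**Lemma 11.** Let $H_j=\{z:\langle\nu_j,z\rangle>h_j\}$ be finitely many half-spaces in a Euclidean space, with $\|\nu_j\|=1$, $h_j\ge0$ and weights $a_j\ge0$. Put $\mu(z)=\sum_ja_j\mathbf 1\{z\in H_j\}$. Let $g$ be standard Gaussian, write $g_j=\langle\nu_j,g\rangle$, and for $\sigma,M>0$ let
$$\tau=\max\{t\in[0,\sigma]:\mu(tg)\le M\}.$$
Then, with probability at least $0.98$,
$$\int_0^\tau\sum_ja_jg_j^2\,\mathbf 1\{tg\in H_j\}\,dt\le2\cdot10^5\,\sigma M .$$

*Proof.* Merge equal half-spaces by adding their weights. The function $t\mapsto\mu(tg)$ is nondecreasing, left-continuous and zero at $t=0$, so $\tau$ is well defined. Let
$$E_t=\{z:\mu(tz)\le M\},\qquad \bar E_t=\{z:\mu(tz)\le2M\}.$$
A half-space that contains a point of a segment contains one of its endpoints. Hence every convex combination of two points of $E_t$ lies in $\bar E_t$.

For $t\le\sigma$, the events $\{t\le\tau\}$ and $\{g\in E_t\}$ coincide. Let $t_*$ be the supremum of those $t\in[0,\sigma]$ with $\mathbb P(g\in E_t)\ge0.01$. Then $\mathbb P(\tau>t_*)\le0.01$. By Markov's inequality it is enough to prove
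$$\int_0^{t_*}\sum_ja_jQ_j(t)\,dt\le1632\,\sigma M,\qquad Q_j(t)=\mathbf E\big[g_j^2\,\mathbf 1\{g_j>h_j/t,\ g\in E_t\}\big]. \tag{4}$$
Note that $Q_j=0$ if $a_j>M$.

*Comparing slices.* Fix $j$ and $0<t<t_*$. Write $g=g_j\nu_j+g^\perp$, let $\varphi$ be the standard normal density, and put
$$\rho(s)=\mathbb P(s\nu_j+g^\perp\in E_t),\qquad\bar\rho(s)=\mathbb P(s\nu_j+g^\perp\in\bar E_t).$$
We have $\int\rho\varphi\ge0.01$ and $\mathbb P(g_j>3)<0.005$. So $\rho(s_0)\ge1/200$ for some $s_0\le3$.

Let $3\le s'\le s$, and write $s'=\lambda s_0+(1-\lambda)s$ with $\lambda\in[0,1]$. Log-concavity, applied to the three slices, gives
$$\bar\rho(s')\ge\rho(s_0)^\lambda\rho(s)^{1-\lambda}\ge\rho(s)/200 . \tag{5}$$
For $\lambda\in\{0,1\}$ this follows directly from $\bar\rho\ge\rho$.

*Near half-spaces.* Put $\vartheta=h_j/t$ and suppose $\vartheta<3$. Split the integral $Q_j(t)=\int_\vartheta^\infty s^2\rho\varphi$ at $s=4$. By (5) and the numerical inequality $\int_4^\infty s^2\varphi\le\int_3^4\varphi$,
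$$Q_j(t)\le16\int_\vartheta^4\rho\varphi+200\int_3^4\bar\rho\varphi\le216\,\mathbb P(tg\in H_j,\ g\in\bar E_t).$$
Moreover,
$$\sum_ja_j\,\mathbb P(tg\in H_j,\ g\in\bar E_t)=\mathbf E\big[\mu(tg)\mathbf 1\{g\in\bar E_t\}\big]\le2M .$$
So the pairs $(j,t)$ with $\vartheta<3$ contribute at most $432\,\sigma M$ to (4).

*Far half-spaces.* Suppose $\vartheta\ge3$, so that $h_j>0$. Then $\int_\vartheta^\infty s^2\varphi\le2\vartheta\varphi(\vartheta)$, and (5) gives
$$Q_j(t)\le400\,\vartheta\varphi(\vartheta)\;\mathbb P\big(\mu(t(\vartheta\nu_j+g^\perp))\le2M\big).$$
Multiply the right side by $\sigma/t\ge1$ and integrate over all $t>0$. The substitution $t=h_j/\vartheta$ turns $\vartheta\,dt/t$ into $d\vartheta$. The integral equals
$$400\,\sigma\;\mathbb P\big(g_j>0,\ \mu(t_jg)\le2M\big),\qquad\text{where } t_j=h_j/g_j .$$

Here $t_j$ is the time at which the ray enters $H_j$. The half-spaces are distinct, so these times are almost surely distinct. Consider the indices with
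$$h_j>0,\quad a_j\le M,\quad g_j>0,\quad\mu(t_jg)\le2M,$$
and let $i$ be the one that is entered last. The half-spaces of all the others contain $t_ig$, so their total weight is at most $2M$. Including $i$, the total weight is at most $3M$.

The pairs with $\vartheta\ge3$ therefore contribute at most $1200\,\sigma M$. This proves (4). ∎

### B.3 Recovering the output from noisy inputs

Fix $0<\epsilon\le1$ and put
$$M=\epsilon^{-(2L-4)},\qquad\sigma=\epsilon^{L-1},\qquad\Delta=1000\,\epsilon .$$
Then $M\ge1$, $\sigma\le\epsilon$ and $\sigma\sqrt M=\epsilon$. By (3),
$$m(z)\ge M\quad\Longrightarrow\quad\|v(z)\|\le\epsilon. \tag{6}$$
Let $V$ be a subspace of $\mathbb R^d$, let $g$ be standard Gaussian in $V$, and put $c=\mathbf E\,F(g)$.

**Lemma 12.** Let $x\in V$ satisfy $\|x\|\le1$ and $m(x)\le6M$. Let $M\le M'\le3M$. There is a random time $\tau\in[0,\sigma]$ such that
$$m(x+tg)\le m(x)+M'\ \text{ for }0\le t\le\tau,\qquad m(x+tg)>M'\ \text{ for }\tau<t\le\sigma, \tag{7}$$
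and such that, with probability at least $0.9$, one of the following holds:

- **(I)** $\tau=\sigma$ and $|F(x+\sigma g)-F(x)|\le\Delta$.
- **(II)** $\tau<\sigma$, $\ |F(x)-\tau c|\le\Delta$ and $|F(x+\sigma g)-\sigma c|\le\Delta$.

*Proof.* Let $P$ be the orthogonal projection onto $V$. Neurons with $Pw_j=0$ are never active on $V$ and can be ignored. To every other neuron that is inactive at $x$, assign
$$\nu_j=\frac{Pw_j}{\|Pw_j\|},\qquad h_j=-\frac{\langle w_j,x\rangle}{\|Pw_j\|},\qquad a_j=\|w_j\|^2 .$$
For $z\in V$, this neuron is active at $x+z$ exactly when $z\in H_j$. Also $\langle w_j,g\rangle^2\le a_jg_j^2$.

Take $\tau$ from Lemma 11, with threshold $M'$. Then (7) follows from
$$\mu(z)\le m(x+z)\le m(x)+\mu(z).$$

With probability at least $0.96$, the conclusion of Lemma 11 holds together with
$$\sum_{j:\langle w_j,x\rangle>0}\langle w_j,g\rangle^2\le600M\qquad\text{and}\qquad|F(g)-c|\le10 .$$
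The first of these bounds comes from Markov's inequality, and the second from the Poincaré and Chebyshev inequalities. On this event, (2) and Cauchy–Schwarz give
$$|F(x+\tau g)-F(x)|^2\le\sigma\int_0^\tau\langle v(x+tg),g\rangle^2dt\le(600+6\cdot10^5)\,\sigma^2M\le(800\epsilon)^2. \tag{8}$$
If $\tau=\sigma$, this is (I).

Suppose $\tau<\sigma$. By monotonicity, $\mu(tg)>M'$ for all $t>\tau$, including $t>\sigma$. For $t>\tau$ and $0<s\le1$, homogeneity gives
$$m(sx+tg)=m\big(x+(t/s)g\big)>M .$$
By (6), integration over $s$ yields
$$|F(x+tg)-tF(g)|\le\epsilon .$$
By continuity this also holds at $t=\tau$. Hence $|F(x+tg)-tc|\le11\epsilon$ for $t=\tau$ and for $t=\sigma$. Together with (8), this gives (II). ∎

Let $\Psi$ equal $1$ on $(-\infty,2M]$, equal $0$ on $[3M,\infty)$, and be affine in between. It is $1$-Lipschitz. For a level $u>0$, put $t_u=\sigma$ if $\sigma c\le u$, and $t_u=u/c$ otherwise. In both cases $0<t_u\le\sigma$. Define the *vote*
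$$p_u(x)=\mathbf E\Big[\mathbf 1\{F(x+\sigma g)>u\}+\Psi\big(m(x+t_ug)\big)\Big].$$

**Proposition 13.** For $x$ in the unit ball of $V$ and $u>0$,
$$F(x)>u+2\Delta\ \Longrightarrow\ p_u(x)\ge1.8,\qquad F(x)<u-\Delta\ \Longrightarrow\ p_u(x)\le1.5 .$$
In the first case we also have $\mathbb P(F(x+\sigma g)>u)\ge0.9$.

*Proof.* Let $F(x)>u+2\Delta$. Then $\|v(x)\|>\epsilon$, so $m(x)<M$ by (6). Apply Lemma 12 with $M'=M$.

- In case (I), $F(x+\sigma g)>u$ and $t_u\le\tau$.
- In case (II), $\tau c>u+\Delta$. Thus $c>0$, $\ t_u=u/c<\tau$, and $F(x+\sigma g)\ge\sigma c-\Delta>u$.

By (7), both summands of the vote equal $1$ in either case. This proves the first implication and the last claim.

Now let $F(x)<u-\Delta$. A neuron that is active at $x$ is active at $x+z$ or at $x-z$. So if $m(x)>6M$, the second summand vanishes for at least one of $g$ and $-g$, and $p_u(x)\le1.5$.

If $m(x)\le6M$, apply Lemma 12 with $M'=3M$.

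- In case (I), the first summand vanishes.
- In case (II), $\tau c<u$. Under either definition of $t_u$ we get $\tau<t_u\le\sigma$, so the second summand vanishes by (7).

Hence $p_u(x)\le0.9+0.1\cdot2=1.1$. ∎

*Proof of Corollary 6.* Scale $x$ to unit norm, and negate the network if necessary. Apply the last claim of Proposition 13 with $V=\mathbb R^d$ and $u=\epsilon$. The constant $A=2001$ works. ∎

Lemma 9 controls the vote when $t_u=\sigma$. If $c$ is large, $t_u$ may be much smaller than $\sigma$. The last lemma shows that this can happen only when the total mass is bounded in terms of $\dim V$.

**Lemma 14.** Let $k\ge1$. If $\dim V\le k$ and $T\ge2k^{L-2}$, then $|c|\le3$.

*Proof.* Outside finitely many hyperplanes of $\mathbb R^d$ we have $m(z)+m(-z)=T$. By (3), it follows there that
$$\min\{|F(z)|,|F(-z)|\}\le\|z\|/\sqrt k .$$
By continuity this holds for every $z$. Therefore
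$$|c|\le\|g\|/\sqrt k+|F(g)-c|+|F(-g)-c| .$$
Each of the three terms has expectation at most $1$. ∎

### B.4 Completing the proof

Choose $\sigma$ so that the quantity $Z$ of Lemma 9 equals $N^{1/(26L)}$, and let $\epsilon=\sigma^{1/(L-1)}$. With $\Lambda=\log N/(26L)$,
$$\sigma^{-2}=d\,(e^{\Lambda/d}-1)\ge\Lambda+\frac{\Lambda^2}{2d}\ge\frac{(d+\log N)\log N}{1352\,L^2d}.$$
Since $(1352L^2)^{1/(2L-2)}$ is bounded for $L\ge3$, we get $\kappa\epsilon\le Ar_N$.

It remains to show that the normalized networks $F$ have complexity at most $A\epsilon$ on every sample. This is trivial if $\epsilon>1$, because $|F|\le1$ on the unit ball. So let $\epsilon\le1$. Bernoulli's inequality gives $Z\ge1+\sigma^{-2}$. Hence
$$Z\ge2\qquad\text{and}\qquad Z^{-1/2}\le\sigma\le\epsilon .$$

**From votes to networks.** Let $\mathcal G$ be a family of normalized networks that is closed under negation, and let $X$ be a sample in the unit ball of $V$. Suppose that every vote $p_u$ with $F\in\mathcal G$ and $u\ge3\epsilon$ is within $0.1$, on $X$, of some member $\tilde p_u$ of a class $\mathcal P$. We claim that
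$$R_X(\mathcal G)\le4006\,\epsilon+20\,R_X(\mathcal P). \tag{9}$$

Let $\psi$ be the $10$-Lipschitz ramp that equals $0$ below $1.6$ and $1$ above $1.7$. Let $U$ be the set of multiples of $3\epsilon$ in $(0,1]$. By Proposition 13,
$$\Big|F(x)_+-3\epsilon\sum_{u\in U}\psi(\tilde p_u(x))\Big|\le2\Delta+3\epsilon\qquad\text{for }x\in X .$$
As $3\epsilon|U|\le1$, the positive parts have complexity at most $2003\epsilon+10R_X(\mathcal P)$. Writing $F=F_+-(-F)_+$ gives (9).

Now put $T_0=Z^{5L}$ and divide the networks into two families according to their total mass. Both families are closed under negation.

**Networks with $T\ge T_0$.** Let $n=\lceil Z^3\rceil\le N$. Cut the sample into blocks whose sizes lie between $n$ and $2n\le Z^5$. Fix a block and let $V$ be its span.

Lemma 14 with $k=Z^5$ gives $|c|\le3$. So $t_u=\sigma$ for every $u\ge3\epsilon$. Each vote then has the form $\mathbf E\,G(x+\sigma g)$ with $0\le G\le2$. By Lemma 9, the votes have complexity at most
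$$2Z^{3/4}/\sqrt n\le2Z^{-3/4}\le2\epsilon$$
on the block. By (9), the family has complexity at most $4046\,\epsilon$ on every block, and therefore on the whole sample.

**Networks with $T<T_0$.** Take $V=\mathbb R^d$. By (2), $F(g)^2\le\sum_j\langle w_j,g\rangle^2$, so $c\le\sqrt{T_0}$. Hence $t_u\ge\sigma/\sqrt{T_0}$ for $u\ge3\epsilon$. Put
$$\omega=\frac{\sigma}{10\,T_0^{3/2}},\qquad\chi(s)=\min(1,s_+/\omega),\qquad\tilde m(z)=\sum_{j:\,w_j\ne0}\|w_j\|^2\,\chi\Big(\frac{\langle w_j,z\rangle}{\|w_j\|}\Big).$$
A normal variable with standard deviation $t_u$ falls in $(0,\omega)$ with probability at most $\omega/t_u$. Thus
$$\mathbf E\,|m(x+t_ug)-\tilde m(x+t_ug)|\le T_0\,\omega/t_u\le0.1 .$$
So we may take $\tilde p_u$ to be the vote with $m$ replaced by $\tilde m$.

Consider the class
$$\mathcal H=\{x\mapsto\chi(\langle w,x\rangle+b):\ \|w\|\le1,\ |b|\le2\}.$$
It contains $0$ and has complexity at most $3/(\omega\sqrt N)$. On the unit ball, allowing larger $|b|$ adds no new functions. So for each fixed $g$, the function $x\mapsto\tilde m(x+t_ug)$ belongs to $T_0\operatorname{conv}\mathcal H$. Composing with $\Psi$ and averaging over $g$ do not increase the complexity.

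Lemma 9 covers the first summand of the vote. Since $\sqrt N=Z^{13L}$, the functions $\tilde p_u$ have complexity at most
$$\frac{Z^{3/4}+30\,T_0^{5/2}/\sigma}{\sqrt N}\le31\,Z^{(1-L)/2}\le31\,\epsilon .$$
By (9), this family has complexity at most $4626\,\epsilon$.

Adding the bounds for the two families gives $\mathfrak R_N(\mathcal F_{L,d,C})\le10^4\kappa\epsilon\le Ar_N$. ∎

## Appendix C. Proofs of Theorem 5 and Proposition 7

**Lemma 15.** Suppose that a network $f$ satisfies $\beta_l\le\bar\beta_l$ on a set $\Omega$, for positive constants $\bar\beta_1,\dots,\bar\beta_L$. Put
$$\lambda=\frac C{\sqrt L}\Big(\frac{C^2}{L\prod_l\bar\beta_l}\Big)^{\frac1{2L-2}}.$$
Then $\lambda f$ is computed by a network of the same depth with $\|S\|_F\le C$ on $\Omega$.

*Proof.* Multiply $W_l$ by $\lambda_l=\lambda\sqrt{L\bar\beta_l}/C$. The activation patterns do not change, and $\prod_l\lambda_l=\lambda$. The term $\beta_l$ is multiplied by $(\lambda/\lambda_l)^2$, so it becomes at most $C^2/L$. ∎

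For example, a chain of single neurons computes $\langle e_1,x\rangle_+$ with $\bar\beta_1=d$ and $\bar\beta_l=1$ for $l\ge2$. This gives $\lambda\ge\kappa/2$ for every $L\ge2$, as claimed in Section 3.

### Proof of Theorem 5

*The points.* Let $k=\lceil\log N\rceil$, so that $2\le k\le\min(d,2\log N)$. Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$, and let $z$ denote the projection of the input onto it.

Take a maximal $\frac1{16}$-separated subset of the unit sphere of $\mathbb R^k$. It projects to a $\frac1{16}$-net of the unit ball of $\mathbb R^{k-1}$. Comparing volumes shows that it has at least $16^{k-1}\ge2e^k\ge2N$ points. Choose $x_1,\dots,x_{2N}$ among them.

Put $\eta=2^{-11}$ and
$$\Gamma_i=\{z:\langle x_i,z\rangle>(1-\eta)\|z\|\}.$$
A unit vector in $\Gamma_i$ is at distance less than $\frac1{32}$ from $x_i$. So these cones are disjoint.

*The network.* For $s\sim\mathcal N(0,I_k)$ we have $\sqrt{2\pi}\,\mathbf E\langle s,z\rangle_+=\|z\|$. Apply the law of large numbers in the Banach space of continuous functions on the sphere [5]. It provides vectors $s_1,\dots,s_q$ such that $\frac1q\sum_js_js_j^T\preceq2I_k$ and
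$$\Phi(z)=\frac{\sqrt{2\pi}}q\sum_j\langle s_j,z\rangle_+\quad\text{satisfies}\quad\big|\Phi(z)-\|z\|\big|\le\frac\eta4\|z\| .$$

Let the first layer have the rows $s_j/\sqrt q$ and $\pm e_1,\dots,\pm e_k$. Then $\|W_1\|^2\le4$ and $\|W_1\|_F^2\le4k$.

Let the second layer have the preactivations
$$\zeta_i=\langle x_i,z\rangle-(1-\eta/2)\Phi(z),\qquad1\le i\le2N .$$
Each of its rows has squared norm at most $2+2\pi\le9$. If $\zeta_i>0$, then $z\in\Gamma_i$. Hence at most one neuron of this layer is active at any input. At the input $x_i$ we have $\zeta_i\ge\eta/4$.

For $I\subseteq\{1,\dots,2N\}$, let $W_3$ be the indicator row of $I$, and let every later layer be the scalar $1$. The network computes
$$f_I=\sum_{i\in I}(\zeta_i)_+ .$$
At every input, $\|b_1\|^2\le9$ and $\|J_1\|_F^2\le4k$. For $l\ge2$ we have $\|b_l\|\le1$ and $\|J_l\|_F^2\le36$. Thus
$$\beta_1\le9d,\qquad\beta_2\le4k,\qquad\beta_l\le36\quad(l\ge3).$$
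By Lemma 15, $\lambda f_I\in\mathcal F_{L,d,C}$ for every $I$, where
$$\lambda=\frac{C}{6\sqrt L}\Big(\frac{C^2}{Ldk}\Big)^{\frac1{2L-2}}\ge\frac{r_N}{12}.$$

*The conclusion.* The value $\lambda f_I(x_i)$ is at least $\lambda\eta/4$ for $i\in I$, and it is $0$ otherwise. On the sample $x_1,\dots,x_N$, choose $I=\{i:\xi_i=1\}$. This gives Rademacher complexity at least $\lambda\eta/8$.

For the second claim, let the input be uniform on $x_1,\dots,x_{2N}$, and let the label be $-1$. The loss of $\lambda f_I$ is then $1+\lambda f_I$. Take $I$ to be the indices missing from the sample. There are at least $N$ of them, so the gap is at least $\lambda\eta/8$. ∎

### Proof of Proposition 7

**Part 1.** Write $f(x)=\sum_j\alpha_j\langle w_j,x\rangle_+$. Here $\kappa=C^2/\sqrt d$. For generic $x$, formula (1) gives
$$2C^2\ge\|S(\theta,x)\|_F^2+\|S(\theta,-x)\|_F^2=\sum_{j:\,w_j\ne0}\big(d\alpha_j^2+\|w_j\|^2\big)\ge2\sqrt d\sum_j|\alpha_j|\|w_j\| .$$
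So $\sum_j|\alpha_j|\|w_j\|\le\kappa$, and the rules of Appendix A give $\mathfrak R_N\le2\kappa/\sqrt N$.

For the lower bound, take the functions $\pm\frac\kappa2\langle e_1,x\rangle_+$ and the sample consisting of $N$ copies of $e_1$. The complexity is $\frac{\kappa}{2N}\mathbf E|\sum_i\xi_i|\ge a\kappa/\sqrt N$.

**Part 2.** Write the input as $(x',t)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Omega=\{\|x'\|\le t\}$. Since $k\le d-1$, we can use the points $x_i$ from the proof of Theorem 5.

Let the first layer have the preactivations $\langle x_i,x'\rangle-(1-\eta)t$. Let $W_2$ be the indicator row of $I$, and let every later layer be $1$. On $\Omega$, neuron $i$ can be active only if $z\in\Gamma_i$, so at most one first-layer neuron is active. Hence $\beta_1\le d$ and $\beta_l\le2$ for $l\ge2$ on $\Omega$. Lemma 15 gives $\lambda\ge\kappa/3$.

At the point $(x_i,1)/\sqrt2\in\Omega$, the rescaled network equals $\lambda\eta/\sqrt2$ if $i\in I$, and $0$ otherwise. The claim follows as before.

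**Part 3.** For every vector $e$ we have $\|Se\|^2=\sum_l\|b_l\|^2\|J_{l-1}e\|^2$. Therefore
$$\|S\|^2\le\sum_l\|b_l\|^2\|J_{l-1}\|^2 .$$
For the networks $f_I$ from the proof of Theorem 5, these terms are at most $9,4,36,\dots,36$. They rescale exactly as in Lemma 15. We obtain $\|S\|\le C$ with
$$\lambda=\frac C{6\sqrt L}\Big(\frac{C^2}L\Big)^{\frac1{2L-2}}\ge\frac{a\,C^{L/(L-1)}}{\sqrt L},$$
and the complexity is again at least $\lambda\eta/8$. ∎
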